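# DISCRETE OPTIMIZATION VIA ANNEALING SEARCH WITH STOCHASTIC AVERAGING: AN ELEMENTARY CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Hu and Wang (2011) that Model-based Annealing Random Search with Stochastic Averaging (MARS-SA) converges with probability one for any fixed sample size. The hypotheses are theirs: a nonnegative objective with a unique maximizer on a finite product set, step sizes that are square summable but not summable, and a temperature that decreases to zero slowly relative to the step sizes. The original proof rests on a general stochastic approximation theorem. Ours uses only Chebyshev's inequality and the first Borel–Cantelli lemma, applied to independent coin tosses. Under the same hypotheses, it also gives the exact order of the error.

## 1 INTRODUCTION

When an objective function is available only through its values, it is often optimized by random search. Model-based methods, such as the cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu, Fu, and Marcus 2007), draw candidate solutions from a distribution and revise that distribution according to the values observed. Annealing Adaptive Search (Romeijn and Smith 1994) would ideally draw from Boltzmann distributions at decreasing temperatures. Model-based Annealing Random Search (MARS), due to Hu and Hu (2010), substitutes tractable approximations of these distributions, but its convergence theory calls for a growing sample size.

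Hu and Wang (2011) removed this requirement on finite domains by averaging the sample statistics across iterations. To prove convergence of the resulting algorithm, MARS-SA, they divide the statistics by the Boltzmann partition function and regard the result as a time-varying stochastic approximation recursion. They establish concentration of the Boltzmann distributions, give a martingale argument for boundedness, and then verify the four hypotheses of a theorem of Evans and Weber (1986). Stochastic averaging was developed further by Hu, Zhou, and Fan (2014), and Zhang and Hu (2017) proposed a two-time-scale method with one sample per iteration. We know of no earlier simplification of the proof of Hu and Wang, although we have not examined the full texts of these two later papers.

In this paper, we prove the theorem of Hu and Wang without martingales, conditional expectations, or stochastic approximation theory. The algorithm uses only ratios of its statistics, and these statistics have different exponential orders in the inverse temperature. Bounds up to a constant factor are therefore enough, and no limit has to be identified. The upper bound for a suboptimal coordinate value is deterministic. For the lower bound at the optimal value, we keep only samples in which the uniform exploration step happens to hit the optimum. These hits are independent across iterations, so the adaptive part of the algorithm drops out of the analysis.

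The devices used to carry this out are classical. Lower bounds on the probability of sampling good solutions underlie the convergence theory of random search (Solis and Wets 1981). Separating a fixed component of a sampling distribution by a coin toss is familiar from the splitting of Markov chains (Nummelin 1978). Grouping iterations into blocks of prescribed total step size is standard in stochastic approximation; see the proof of Proposition 4.8 in Bertsekas and Tsitsiklis (1996), and Qian et al. (2024). Our contribution is the reduction of the theorem to these devices.

Section 2 recalls the problem and the algorithm, and Section 3 contains the complete proof. Section 4 derives the rate of convergence, and Section 5 concludes.

## 2 MARS WITH STOCHASTIC AVERAGING

The setting is that of Hu and Wang (2011). The problem is to find

$$x^*\in\arg\max_{x\in\mathbb X}H(x),\qquad \mathbb X=\prod_{i=1}^n\{a_i^1,\dots,a_i^m\},$$

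where each coordinate has $m$ distinct possible values. Throughout, $H:\mathbb X\to[0,\infty)$ is deterministic and its maximizer $x^*$ is unique. Let $\Lambda_{i,j}=\{x\in\mathbb X:x_i=a_i^j\}$, and let $I\{\cdot\}$ denote an indicator. An $n$-by-$m$ stochastic matrix $q$ defines the product distribution

$$\phi(x,q)=\prod_{i=1}^n\prod_{j=1}^m q(i,j)^{I\{x\in\Lambda_{i,j}\}},\qquad x\in\mathbb X,$$

under which coordinate $i$ equals $a_i^j$ with probability $q(i,j)$. We state the algorithm without a stopping rule.

**MARS with Stochastic Averaging (MARS-SA)**

**Step 0:** Fix temperatures $T_k>0$ and step sizes $\alpha_k\in(0,1)$ for $k\ge1$, a sample size $N\ge1$, and $\beta\in(0,1)$. Let every entry of $\hat q_0$ be $1/m$, and let $k=0$.

**Step 1:** Draw $X_k^1,\dots,X_k^N$ independently from the mixture $\hat\phi(x,\hat q_k)=(1-\beta)\phi(x,\hat q_k)+\beta m^{-n}$.

**Step 2:** For all $i,j$, compute

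$$Y_k(i,j)=\frac1N\sum_{\ell=1}^N\frac{e^{H(X_k^\ell)/T_{k+1}}}{\hat\phi(X_k^\ell,\hat q_k)}\,I\{X_k^\ell\in\Lambda_{i,j}\}.\tag{1}$$

If $k=0$, let $S_1=Y_0$. If $k\geq 1$, let

$$S_{k+1}(i,j)=(1-\alpha_k)S_k(i,j)+\alpha_kY_k(i,j).\tag{2}$$

**Step 3:** Let $\hat q_{k+1}(i,j)=S_{k+1}(i,j)\big/\sum_{j'=1}^mS_{k+1}(i,j')$. Increase $k$ by one and return to Step 1.

The matrices $Y_k$, and hence $S_k$, are nonnegative with positive row sums, so Step 3 is well defined.

## 3 GLOBAL CONVERGENCE OF MARS-SA

Write

$$H^*=H(x^*),\qquad H_{i,j}=\max_{x\in\Lambda_{i,j}}H(x),\qquad p=\beta m^{-n},$$

and note that $p\le\hat\phi(x,\hat q_k)\le1$ for all $x$ and $k$. We abbreviate "with probability one" to w.p.1.

We need one lemma, which says that a discounted sum of coin tosses stays away from zero.

**Lemma 1** *Let $\alpha_k\in(0,1)$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Let $B_1,B_2,\dots$ be independent Bernoulli variables with mean $p>0$. Suppose that the nonnegative random variables $u_k$ satisfy*

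$$u_{k+1}\ge e^{-2\alpha_k}u_k+\alpha_kB_k\quad\text{for all large }k.\tag{3}$$

*Then, w.p.1, $u_k\ge e^{-8}p/2$ for all large $k$.*

*Proof.* Divide the positive integers into consecutive blocks $J_1,J_2,\dots$, closing each block as soon as its step sizes add up to at least 1. Each block is finite, and its step sizes add up to less than 2. The variable $W_r=\sum_{t\in J_r}\alpha_tB_t$ has mean at least $p$ and variance at most $\sum_{t\in J_r}\alpha_t^2$. Chebyshev's inequality gives

$$\sum_{r=1}^\infty P(W_r<p/2)\le\frac4{p^2}\sum_{t=1}^\infty\alpha_t^2<\infty.$$

By the Borel–Cantelli lemma, w.p.1 we have $W_r\ge p/2$ for all large $r$.

For large $r$ and any $k\in J_{r+1}$, iterate (3) from the first index of $J_r$ and keep only the terms coming from $J_r$. The step sizes in $J_r\cup J_{r+1}$ add up to less than 4, so

$$u_k\ge\sum_{t\in J_r}\alpha_tB_t\exp\Big(-2\sum_{s=t+1}^{k-1}\alpha_s\Big)\ge e^{-8}W_r\ge e^{-8}p/2.\qquad\square$$

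The following is Theorem 3 of Hu and Wang (2011).

**Theorem 2** *In the setting of Section 2, suppose that*

- (C1) *$\alpha_k\in(0,1)$ for all $k$, $\ \sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$;*
- (C2) *$T_k\ge T_{k+1}>0$ for all $k$, and $T_k\to0$;*
- (C3) *$\dfrac1{\alpha_k}\Big(\dfrac1{T_{k+1}}-\dfrac1{T_k}\Big)\to0$.*

*Then, w.p.1, $\hat q_k(i,j)\to I\{x^*\in\Lambda_{i,j}\}$ for all $i$ and $j$.*

Each condition has a direct role in the proof. Condition (C1) supplies enough visits to $x^*$ in every late block. Condition (C3) keeps these visits from being devalued by cooling before the next block ends. Condition (C2) makes them outweigh all visits to other solutions.

*Proof of Theorem 2.* By (2), $S_k(i,j)$ is a convex combination of $Y_0(i,j),\dots,Y_{k-1}(i,j)$. By (1), $Y_t(i,j)\le p^{-1}e^{H_{i,j}/T_{t+1}}$. Since $H_{i,j}\ge0$ and the temperatures are nonincreasing,

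$$S_k(i,j)\le p^{-1}e^{H_{i,j}/T_k}\qquad\text{for all }i,j\text{ and }k\ge1.\tag{4}$$

For a lower bound, we realize Step 1 in the following way, which leaves the law of the algorithm unchanged. Before the run, draw for each pair $(k,\ell)$ a coin with heads probability $\beta$ and a uniform point of $\mathbb X$, all independently. If the coin shows heads, $X_k^\ell$ is that point. Otherwise $X_k^\ell$ is drawn afresh from $\phi(\cdot,\hat q_k)$. Let $B_k$ be the indicator that the coin for $(k,1)$ shows heads and its uniform point is $x^*$. The $B_k$ are independent Bernoulli variables with mean $p$, and $B_k=1$ implies $X_k^1=x^*$.

Fix $i$, and let $j^*$ be the index with $x^*\in\Lambda_{i,j^*}$. Keeping only the term $\ell=1$ in (1) and using $\hat\phi\le1$ gives $Y_k(i,j^*)\ge B_ke^{H^*/T_{k+1}}/N$. Hence, by (2), the variables $u_k=Ne^{-H^*/T_k}S_k(i,j^*)$ satisfy

$$u_{k+1}\ge\rho_ku_k+\alpha_kB_k,\qquad\text{where }\ \rho_k=(1-\alpha_k)\,e^{-H^*(1/T_{k+1}-1/T_k)}.$$

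Since $\alpha_k\to0$, condition (C3) gives $(\ln\rho_k)/\alpha_k\to-1$. Thus $\rho_k\ge e^{-2\alpha_k}$ for all large $k$, and Lemma 1 shows that, w.p.1,

$$S_k(i,j^*)\ge\frac{p}{2Ne^8}\,e^{H^*/T_k}\qquad\text{for all large }k.\tag{5}$$

If $j\ne j^*$, then $H_{i,j}<H^*$ because $x^*$ is the only maximizer. By (4), (5), and $T_k\to0$, w.p.1 we have, for large $k$,

$$\hat q_k(i,j)\le\frac{S_k(i,j)}{S_k(i,j^*)}\le\frac{2Ne^8}{p^2}\,e^{-(H^*-H_{i,j})/T_k}\longrightarrow0.\tag{6}$$

Each row of $\hat q_k$ sums to one, so $\hat q_k(i,j^*)\to1$ w.p.1. $\square$

## 4 RATE OF CONVERGENCE

The bound (6) is sharp up to a constant factor, by the same two estimates.

**Corollary 3** *Under the hypotheses of Theorem 2, let $\Delta_{i,j}=H^*-H_{i,j}$ and $C=2Ne^8/p^2$. Then, w.p.1, for all large $k$ and all $i,j$,*

$$\frac1{mC}\,e^{-\Delta_{i,j}/T_k}\le\hat q_k(i,j)\le C\,e^{-\Delta_{i,j}/T_k}.$$

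*Proof.* The upper bound is (6) when $\Delta_{i,j}>0$, and is trivial when $\Delta_{i,j}=0$. The derivation of (5) did not use the optimality of $x^*$. Applied instead to a maximizer of $H$ over $\Lambda_{i,j}$, it shows that, w.p.1,

$$S_k(i,j)\ge\frac{p}{2Ne^8}\,e^{H_{i,j}/T_k}\qquad\text{for all large }k.$$

By (4), row $i$ of $S_k$ sums to at most $mp^{-1}e^{H^*/T_k}$. Dividing gives the lower bound. $\square$

For example, the experiments of Hu and Wang (2011) use $\alpha_k=2/(k+100)^{0.501}$ and $1/T_k=\sum_{t=1}^k1/t=\ln k+O(1)$, which satisfy (C1)–(C3). With these parameters, $\hat q_k(i,j)$ has exact order $k^{-\Delta_{i,j}}$ w.p.1, where the gaps are those of the nonnegative objective supplied to the algorithm. These bounds are asymptotic. They hold only after a random time, and for $m\ge2$ the constant $C$ grows exponentially with $n$.

## 5 CONCLUSIONS

We have derived the convergence theorem for MARS-SA, under its original hypotheses, from a deterministic upper bound and one estimate for independent coin tosses. The same argument determines the order of the error. It uses the importance weights $1/\hat\phi$ only through the fact that they lie between $1$ and $1/p$, and it never uses unbiasedness. On a finite domain, uniform exploration, averaging, and slow cooling thus account for convergence by themselves. Whatever adaptive sampling contributes to finite-time performance requires a separate analysis.
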